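\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\Err}{\mathfrak{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eu}{\mathrm{e}}

\begin{document}

\title{Two-sided error bounds for the block conjugate gradient algorithm without eigenvalue information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Meurant and Tich\'y derived Gauss and Gauss-Radau bounds for the $A$-norms of the errors in the block conjugate gradient (BCG) algorithm. The lower bounds are accurate only if a delay $d$ is long enough, and the upper bounds need an underestimate of the smallest eigenvalue. We show that one Gaussian right-hand side removes both unknowns. Let $r_d$ be its residual at iteration $d$. For every positive definite matrix and any other right-hand sides, the following holds with probability at least $1-\rho$. For all $k\ge d$, the $A$-norm of the error of every system at iteration $k+d$ is at most $54(d+1)\|r_d\|/\rho$ times its value at iteration $k$. Hence, the Gauss bound becomes a two-sided bound with a computable accuracy. The constant does not depend on the order or on the spectrum of the matrix, and it is optimal up to a factor $O(d)$. In the vector case we obtain a sharp probability bound. We also prove in that case, for every matrix and small $\rho$, that no reliable bound can be computed from the CG coefficients in fewer than half as many iterations.
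\end{abstract}

\section{Introduction}

Let $A$ be a real symmetric positive definite matrix of order $n$. The block conjugate gradient (BCG) algorithm of D.P.~O'Leary \cite{ol} solves $AX=B$ for $m$ right-hand sides at once. To stop it, one would like to know the matrix
\[
\Err_k=(X-X_k)^TA(X-X_k),
\]
whose diagonal contains the squared $A$-norms of the errors.

G.~Meurant and P.~Tich\'y \cite{mt25} extended to BCG the two tools that are used for the conjugate gradient (CG) algorithm \cite{mt24}. The block Gauss rule gives the lower bound $\Err_k-\Err_{k+d}$. It is a good estimate only if the error decreases enough during the delay $d$, which is usually chosen heuristically \cite{mpt}. The block Gauss-Radau rule gives an upper bound, but it needs a positive number $\mu$ below the smallest eigenvalue of $A$. Even with a good $\mu$, this bound can lose its accuracy in later iterations \cite{mt23}. Residual norms seem to be of no help, since in CG they can be prescribed independently of the $A$-norms of the errors \cite{m20}.

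Our goal is to show that the situation changes as soon as one right-hand side is random. Suppose that $s\ge1$ columns of the initial residual are Gaussian, the others being arbitrary. Let $R_d^G$ be these $s$ columns of the residual at iteration $d$. We prove that, with probability at least $1-\rho$,
\begin{equation}\label{eq-intro}
\Err_{k+d}\preceq\varepsilon^2\,\Err_k\quad\mbox{for all }k\ge d,\qquad
\varepsilon=18(d+1)\Big(\frac3\rho\Big)^{1/s}\frac{\|R_d^G\|_F}{\sqrt s}.
\end{equation}
Thus, a residual norm observed at iteration $d$ bounds the relative error of the Gauss estimate with delay $d$, for all systems and all later iterations. Once $\varepsilon$ is small, no system can ever again stagnate for $d$ iterations.

Random vectors have long been used to bound extreme eigenvalues; see J.D.~Dixon \cite{dix}, J.~Kuczy\'nski and H.~Wo\'zniakowski \cite{kw}, and \cite{dhv}. This provides a value of $\mu$, but it does not control the accuracy of the Gauss-Radau bound. K.~Smetana, O.~Zahm, and A.T.~Patera \cite{szp} estimate an error by multiplying the residual with approximate solutions of random systems. The error must then be independent of the random vectors. In BCG it is not, and these products vanish by orthogonality. T.~Chen, C.~Huber, E.~Lin, and H.~Zaid \cite{chlz} add Gaussian columns to BCG to accelerate it. Their bounds, like those for random block Krylov matrices in \cite{cemmr}, are a priori bounds that depend on the eigenvalues. We do not know of an earlier inequality of the type \eqref{eq-intro}.

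Section~\ref{s-bcg} fixes the setting. In section~\ref{s-norm} we show that a bound in the Euclidean norm implies a decrease of $\Err_k$, with no loss of a condition number. Section~\ref{s-random} shows that random residuals provide such a bound. The error bounds are obtained in section~\ref{s-delay}, and their sharpness is discussed in section~\ref{s-sharp}. Section~\ref{s-vector} gives stronger results for $m=1$.

We assume exact arithmetic. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. The set of real polynomials $q$ of degree at most $d$ with $q(0)=1$ is denoted by $\mathcal P_d$.

\section{Block CG and the Gauss lower bound}\label{s-bcg}

Let $R_k=B-AX_k$ and
\[
\K_k=\K_k(A,R_0)=\mathrm{colspan}\{R_0,AR_0,\dots,A^{k-1}R_0\}.
\]
The BCG iterate $X_k$ is determined by two conditions: the columns of $X_k-X_0$ belong to $\K_k$, and the columns of $R_k$ are orthogonal to $\K_k$. We take this as the definition, so that our bounds need no assumption on the rank of the blocks. By orthogonality,
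\[
\Theta_k\equiv\Err_k-\Err_{k+1}=(X_{k+1}-X_k)^TA(X_{k+1}-X_k)\succeq0 .
\]
In the standard algorithm, with blocks of full rank and $X_{k+1}=X_k+P_k\Upsilon_k$, this matrix is available as $\Theta_k=(R_k^TR_k)\Upsilon_k$; see \cite[section~5]{mt25}. The Gauss lower bound with delay $d$ is
\begin{equation}\label{eq-gauss}
\Sigma_{k,d}\equiv\sum_{i=k}^{k+d-1}\Theta_i=\Err_k-\Err_{k+d}.
\end{equation}

For $c\in\R^m$, let $e_k=(X-X_k)c$, so that $\|e_k\|_A^2=c^T\Err_kc$. Since $Ae_k\in\K_{k+1}$, the vector $q(A)e_k-e_{k+d}$ belongs to $\K_{k+d}$ for every $q\in\mathcal P_d$. Therefore,
\begin{equation}\label{eq-basic}
\|e_{k+d}\|_A^2=e_{k+d}^TAq(A)e_k\le\|q(A)e_{k+d}\|_A\,\|e_k\|_A .
\end{equation}
In particular, we recover the classical bound
\begin{equation}\label{eq-minimax}
\Err_{k+d}\preceq M_d^2\,\Err_k,\qquad M_d\equiv\min_{q\in\mathcal P_d}\|q(A)\| .
\end{equation}
This bound cannot lead to \eqref{eq-intro} when $m>1$. Indeed, BCG can terminate after $d=n/m$ iterations while $M_d$ is close to~$1$. We have to take into account the subspace that BCG has already built.

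\section{From the Euclidean norm to the $A$-norm}\label{s-norm}

We replace $\|q(A)\|$ by $\|q(A)Q\|$, where $Q$ is an orthogonal projector. Since $Q$ does not commute with $A$, a direct passage to the $A$-norm would introduce the condition number. The following lemma will allow us to avoid this.

\begin{lemma}\label{l-sos}
Let $q(\lambda)=\prod_{i=1}^{p}(1-\lambda/\theta_i)$ with $p\ge1$ and $\theta_i>0$. Let $\theta^{-1}=\sum_i\theta_i^{-1}$ and $0\le\gamma\le1$. Then
\[
\sigma(\lambda)=\lambda+\frac\theta2\big(q(\lambda)^2-\gamma^2\big)
\]
is a sum of two squares of real polynomials of degree at most $p$.
\end{lemma}

\begin{proof}
For $\lambda\le\min_i\theta_i$, the numbers $\lambda/\theta_i$ have the same sign and are at most~$1$. Hence $q(\lambda)\ge1-\lambda/\theta$, by induction on $p$. For $\lambda>\min_i\theta_i$, we have $1-\lambda/\theta<0$. So $|q(\lambda)|\ge1-\lambda/\theta$ on the whole real line, and
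\[
q(\lambda)^2-\gamma^2\ge q(\lambda)^2-1\ge2(|q(\lambda)|-1)\ge-2\lambda/\theta .
\]
Thus $\sigma$ is nonnegative on $\R$. A nonnegative polynomial of degree $2p$ is the squared modulus of a complex polynomial of degree $p$.
\end{proof}

\begin{theorem}\label{t-det}
Let $\mathcal S$ be a subspace of $\K_j$, and let $Q$ be the orthogonal projector onto $(A\mathcal S)^\perp$. Then, for every $q\in\mathcal P_d$,
\[
\Err_{k+d}\preceq\|q(A)Q\|^2\,\Err_k\qquad\mbox{for all }k\ge j .
\]
\end{theorem}

\begin{proof}
Let $\gamma=\|q(A)Q\|$. If $\gamma\ge1$, the result follows from \eqref{eq-gauss}. If $Q=0$, then $\K_j=\R^n$ and $\Err_k=0$. Otherwise, $q$ is not constant. For $\lambda\ge0$ and a complex $z\neq0$ we have
\[
\big|1-\lambda/|z|\big|\le|1-\lambda/z| .
\]
Replacing the roots of $q$ by their moduli, we may therefore assume that $q$ is as in Lemma~\ref{l-sos} and that
\begin{equation}\label{eq-gamma}
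\|q(A)y\|\le\gamma\|y\|\qquad\mbox{for all }y\perp A\mathcal S .
\end{equation}

Let $c\in\R^m$ and $e=e_{k+d}$, and let $f$ be a real polynomial of degree at most $d$. If $v\in\mathcal S$, then $f(A)v\in\K_{j+d}\subseteq\K_{k+d}$, so that
\[
(Av)^Tf(A)e=(f(A)v)^TAe=0 .
\]
We can thus apply \eqref{eq-gamma} to $y=f(A)e$, which gives
\[
e^Tf(A)^2\big(q(A)^2-\gamma^2I\big)e\le0 .
\]
Adding these inequalities for the two polynomials given by Lemma~\ref{l-sos}, we get
\begin{eqnarray*}
0&\ge&e^T\sigma(A)\big(q(A)^2-\gamma^2I\big)e\\
&=&\|q(A)e\|_A^2-\gamma^2\|e\|_A^2+\frac\theta2\big\|\big(q(A)^2-\gamma^2I\big)e\big\|^2 .
\end{eqnarray*}
Hence $\|q(A)e\|_A\le\gamma\|e\|_A$, and \eqref{eq-basic} yields $\|e_{k+d}\|_A\le\gamma\|e_k\|_A$. This holds for all $c$.
\end{proof}

\section{Residuals of random right-hand sides}\label{s-random}

From now on, $R_0=(C,G)$. The block $C$ is a fixed $n\times(m-s)$ matrix, which is absent if $s=m$. The entries of the $n\times s$ block $G$ are independent normal variables with variance~$1$ and arbitrary means. For integers $1\le d\le j$, let
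\[
\mathcal S=\K_j(A,C)+\K_d(A,G)\subseteq\K_j ,
\]
and let $Q$ be the orthogonal projector onto $(A\mathcal S)^\perp$. We define
\begin{equation}\label{eq-delta}
\delta_{d,j}=\|QG\|_F,\qquad\gamma_{d,j}=\min_{q\in\mathcal P_d}\|q(A)Q\|_F .
\end{equation}
The number $\delta_{d,j}$ is the smallest value of $\|G-AY\|_F$ when the columns of $Y$ are in $\mathcal S$. In particular, $\delta_{d,d}\le\|R_d^G\|_F$.

We want to bound $\gamma_{d,j}$ by a multiple of $\delta_{d,j}$. We have $QG=Qq(A)G$ for all $q\in\mathcal P_d$, so this would be an ordinary random norm estimate if $Q$ were independent of $G$. To deal with the dependence, we draw an auxiliary vector
\[
y=Qh,
\]
where $h\in\R^n$ is standard normal and independent of $G$, and we consider
\[
\psi(y)=\min_{q\in\mathcal P_d}\|q(A)y\| .
\]
We will estimate the probability that $\|G^Ty\|<\tau\psi(y)$ in two ways, first with $y$ fixed, and then with $G$ fixed. The vector $y$ is used only in the proof. Fixing $y$ multiplies the density of $G$ by a determinant factor, as in the Kac-Rice formula \cite{aw}. We control this factor with an inequality of Nikolskii type, whose proof is standard.

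\begin{lemma}\label{l-nik}
Let $F$ be a nonnegative polynomial on $\R^s$ of degree at most $2d$ in each variable. Let $a\in\R^s$ and $f(\xi)=F(\xi)^{1/2}\exp(-\|\xi-a\|^2/2)$. Then
\[
\sup f\le\Big(\frac{\eu\,(d+1)}\pi\Big)^{s/2}\int_{\R^s}f(\xi)\,d\xi .
\]
\end{lemma}

\begin{proof}
It is enough to consider $s=1$ and $a=0$, since we can translate and treat one variable at a time. Write $F=|p|^2$ with a complex polynomial $p$ of degree at most $d$. Then $p(\xi)\exp(-\xi^2/2)$ is a combination of the orthonormal Hermite functions $H_0,\dots,H_d$. For $0<r<1$, Mehler's formula gives
\[
\sum_{i=0}^dH_i(\xi)^2\le r^{-d}\sum_{i=0}^\infty r^iH_i(\xi)^2
=\frac{r^{-d}}{\sqrt{\pi(1-r^2)}}\exp\Big(-\frac{1-r}{1+r}\,\xi^2\Big).
\]
With $r^2=d/(d+1)$, this is at most $N=(\eu(d+1)/\pi)^{1/2}$. By the Cauchy-Schwarz inequality, $(\sup f)^2\le N\int f^2\le N\sup f\int f$.
\end{proof}

\begin{lemma}\label{l-up}
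For every $\tau>0$,
\[
\Prob\big\{\|G^Ty\|<\tau\psi(y)\big\}\le\frac1{\sqrt\pi}\left(\eu\,\tau\sqrt{\frac{2(d+1)}s}\right)^{s}.
\]
\end{lemma}

\begin{proof}
The matrix $K=(AC,\dots,A^jC,\,AG,\dots,A^dG)$ has range $A\mathcal S$. For $\beta>0$, let
\[
y_\beta=(I+\beta KK^T)^{-1/2}h .
\]
We first prove the bound with $y_\beta$ instead of $y$. The joint density of $(G,y_\beta)$ at a point $(G,v)$ is a constant multiple of
\begin{equation}\label{eq-density}
\det(I+\beta KK^T)^{1/2}\exp\Big(-\tfrac12\|G-\bar G\|_F^2-\tfrac12\|v\|^2-\tfrac\beta2\|K^Tv\|^2\Big),
\end{equation}
where $\bar G$ is the matrix of the means.

Only the vectors $v$ with $\psi(v)>0$ contribute to the event. Fix such a $v$, and let $z$ be its component orthogonal to $Av,\dots,A^dv$. Then $\|z\|=\psi(v)$, and $u=z/\|z\|$ satisfies
\[
u^Tv=\psi(v),\qquad u^TA^iv=0,\quad i=1,\dots,d .
\]
Write $G=G_\perp+u\xi^T$ with $u^TG_\perp=0$ and $\xi\in\R^s$, and fix $G_\perp$ as well. By the choice of $u$, the vector $K^Tv$ does not depend on $\xi$, whereas
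\[
G^Tv=G_\perp^Tv+\psi(v)\,\xi .
\]
So the event requires $\xi$ to lie in a ball of radius $\tau$.

The determinant in \eqref{eq-density} is a positive combination of $1$ and of the squares of the minors of $K$. Each component of $\xi$ occurs in only $d$ columns of $K$, and these columns are affine in it. Hence, as a function of $\xi$, the density \eqref{eq-density} has the form of Lemma~\ref{l-nik}. The conditional probability of the ball is therefore at most $(\eu(d+1)/\pi)^{s/2}$ times its volume. By Stirling's inequality, this volume is
\[
\frac{\pi^{s/2}\tau^s}{\Gamma(s/2+1)}\le\frac{\tau^s}{\sqrt\pi}\Big(\frac{2\pi\eu}s\Big)^{s/2}.
\]
Integrating over $G_\perp$ and $v$ gives the bound for $y_\beta$.

Finally, $y_\beta\to y$ when $\beta\to\infty$. If $\psi(y)>0$, then $y$ has nonzero components in at least $d+1$ eigenspaces of $A$. The vectors $Ay,\dots,A^dy$ are then linearly independent, and $\psi$ is continuous at $y$. Thus, if the event holds for $y$, it holds for $y_\beta$ for all large $\beta$. We conclude with Fatou's lemma.
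\end{proof}

We now fix $G$. The next lemma shows that $\psi(y)$ cannot usually be much smaller than $\gamma_{d,j}$, even though the polynomial in $\psi(y)$ is adapted to $y$.

\begin{lemma}\label{l-low}
Let $G$ be fixed and such that $\tau\gamma_{d,j}>8\sqrt{(d+1)/\pi}\;\delta_{d,j}$. Then $\|G^Ty\|<\tau\psi(y)$ with probability at least $1/4$ with respect to $h$.
\end{lemma}

\begin{proof}
We omit the indices of $\gamma$ and $\delta$. Let $u_i$ be orthonormal eigenvectors of $A$ with eigenvalues $\lambda_i$, and let $w_i=u_i^TQu_i$. All sums below are over the indices with $w_i>0$. We have $u_i^Ty=\sqrt{w_i}\,\zeta_i$, where the $\zeta_i$ are standard normal, but in general not independent. Define
\[
\langle p,q\rangle=\sum_iw_i\,p(\lambda_i)q(\lambda_i),\qquad\mbox{so that}\quad\langle q,q\rangle=\|q(A)Q\|_F^2 .
\]
Since $\gamma>0$, at least $d+1$ distinct eigenvalues occur in the sum. So this is an inner product on the polynomials of degree at most $d$. Let $p_0,\dots,p_d$ be an orthonormal basis and $\ell_i=w_i\sum_{\nu=0}^dp_\nu(\lambda_i)^2$. Then
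\[
\sum_i\ell_i=d+1,\qquad w_i\,q(\lambda_i)^2\le\ell_i\langle q,q\rangle\quad\mbox{for }q\in\mathcal P_d .
\]
Let $q_*$ be the minimizer in \eqref{eq-delta}. It satisfies $\langle q,q_*\rangle=\gamma^2$ for all $q\in\mathcal P_d$.

For $t>0$, let $\omega_i=\max(\zeta_i^2,t^2)$ and
\[
\varphi=\sum_{|\zeta_i|<t}\ell_i,\qquad V=\frac1{\gamma^2}\sum_i\frac{w_i\,q_*(\lambda_i)^2}{\omega_i}.
\]
Take $q\in\mathcal P_d$ and put $J=\sum_iw_i\,q(\lambda_i)^2\omega_i$. The Cauchy-Schwarz inequality gives $\gamma^4=\langle q,q_*\rangle^2\le J\gamma^2V$. Moreover, $J\ge t^2\langle q,q\rangle$, so that
\[
\|q(A)y\|^2\ge J-t^2\sum_{|\zeta_i|<t}w_i\,q(\lambda_i)^2\ge J-t^2\varphi\,\langle q,q\rangle\ge(1-\varphi)J .
\]
Consequently, if $\varphi<1$, then
\begin{equation}\label{eq-psi}
\psi(y)\ge\gamma\sqrt{(1-\varphi)/V}\ge(1-\varphi)\,\gamma/\sqrt V .
\end{equation}

The density of $\zeta_i$ is at most $(2\pi)^{-1/2}$. Hence $\Prob\{|\zeta_i|<t\}\le t\sqrt{2/\pi}$ and $\Ex\,\omega_i^{-1}\le(2/t)\sqrt{2/\pi}$. With $t=\sqrt{\pi/2}/(4(d+1))$ we obtain
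\[
\Ex\,\varphi\le\frac14,\qquad\Ex\,V\le\frac{16(d+1)}\pi .
\]
Since $\Ex\|G^Ty\|^2=\delta^2$, the Cauchy-Schwarz inequality and the hypothesis yield
\[
\Ex\Big(\frac{\|G^Ty\|\sqrt V}{\tau\gamma}+\varphi\Big)\le\frac12+\frac14 .
\]
By Markov's inequality, the quantity in parentheses is less than $1$ with probability at least $1/4$. In that case, $\varphi<1$ and $\|G^Ty\|<\tau(1-\varphi)\gamma/\sqrt V\le\tau\psi(y)$ by \eqref{eq-psi}.
\end{proof}

\begin{theorem}\label{t-prob}
Let $0<\rho<1$. With probability at least $1-\rho$,
\[
\gamma_{d,j}\le18(d+1)\Big(\frac3\rho\Big)^{1/s}\frac{\delta_{d,j}}{\sqrt s}.
\]
\end{theorem}

\begin{proof}
Choose $\tau$ such that $\eu\,\tau\sqrt{2(d+1)/s}=(\rho/3)^{1/s}$. Let $p$ be the probability that $G$ satisfies the hypothesis of Lemma~\ref{l-low}. Lemmas~\ref{l-up} and \ref{l-low} give $p/4\le\rho/(3\sqrt\pi)$, so that $p<\rho$. For all other $G$,
\[
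\gamma_{d,j}\le\frac8\tau\sqrt{\frac{d+1}\pi}\;\delta_{d,j}
=8\eu\sqrt{\frac2\pi}\,(d+1)\Big(\frac3\rho\Big)^{1/s}\frac{\delta_{d,j}}{\sqrt s},
\]
and $8\eu\sqrt{2/\pi}<18$.
\end{proof}

\section{How to choose the delay}\label{s-delay}

We can now state our main result. Its case $j=d$ implies \eqref{eq-intro}.

\begin{theorem}\label{t-main}
Let $A$ be symmetric positive definite. Let $R_0=(C,G)$, where $C$ is fixed and $G$ has $s\ge1$ columns with independent normal entries of variance~$1$. Let $1\le d\le j$, $0<\rho<1$, and
\[
\varepsilon=18(d+1)\Big(\frac3\rho\Big)^{1/s}\frac{\delta_{d,j}}{\sqrt s}.
\]
Then, with probability at least $1-\rho$,
\[
\Err_{k+d}\preceq\varepsilon^2\,\Err_k\qquad\mbox{for all }k\ge j .
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{t-det} with a polynomial that attains $\gamma_{d,j}$. Then use $\|q(A)Q\|\le\|q(A)Q\|_F$ and Theorem~\ref{t-prob}.
\end{proof}

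In a computation, the delay is chosen after looking at the residuals. We therefore need a statement for all $d$ at once.

\begin{corollary}\label{c-bounds}
Let $A$, $R_0$, and $\rho$ be as in Theorem~\ref{t-main}, and let
\[
\varepsilon_d=18(d+1)\Big(\frac{3d(d+1)}\rho\Big)^{1/s}\frac{\|R_d^G\|_F}{\sqrt s}.
\]
With probability at least $1-\rho$, for all $d\ge1$ with $\varepsilon_d<1$ and all $k\ge d$,
\[
\Sigma_{k,d}\preceq\Err_k\preceq\frac1{1-\varepsilon_d^2}\,\Sigma_{k,d},\qquad
\Err_{k+d}\preceq\frac{\varepsilon_d^2}{1-\varepsilon_d^2}\,\Sigma_{k,d}.
\]
\end{corollary}

\begin{proof}
Use Theorem~\ref{t-main} with $j=d$ and the failure probabilities $\rho/(d(d+1))$, whose sum is $\rho$. By \eqref{eq-gauss}, $\Err_k=\Sigma_{k,d}+\Err_{k+d}\preceq\Sigma_{k,d}+\varepsilon_d^2\Err_k$, and both upper bounds follow.
\end{proof}

For instance, append $s$ Gaussian right-hand sides to the given ones, and let $d$ be the first iteration with $\varepsilon_d\le1/2$. Then, for all $k\ge d$, the Gauss bound gives the $A$-norm of every error to within 16 percent. The last inequality of the corollary bounds the error of the current iterate. The only extra cost is that of the $s$ columns, and there is none if the given right-hand sides are Gaussian. For $s=10$, $d=40$, and $\rho=10^{-6}$, the number $\varepsilon_d$ is about $7\cdot10^3$ times the root mean square of the ten residual norms.

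With a preconditioner $LL^T$, the results apply to $L^{-1}AL^{-T}$. The random right-hand sides are then the columns of $LG$, and their residuals are measured by $\|L^{-1}R_d^G\|_F$.

The delay of Corollary~\ref{c-bounds} includes any initial phase of slow convergence. Taking $j>d$ gives shorter delays later in the run. The number $\delta_{d,j}$ can be computed after $j$ iterations: in the block Lanczos basis, it is the residual norm of a least squares problem with at most $(j+1)m$ rows. All pairs $d\le j$ are covered at once if $\rho$ is replaced by $\rho/(j^2(j+1))$. The following result shows what is gained.

\begin{proposition}\label{p-eff}
Let $\mathcal Y_i=(A\K_i(A,C))^\perp$, with $\mathcal Y_0=\R^n$. Let $A_i$ be the compression of $A$ to $\mathcal Y_i$, and let $\kappa_i$ be its condition number ($\kappa_i=1$ if $\mathcal Y_i=\{0\}$). Then
\[
\delta_{d,i+d}\le2\left(\frac{\sqrt{\kappa_i}-1}{\sqrt{\kappa_i}+1}\right)^d\|G\|_F .
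\]
\end{proposition}

\begin{proof}
Let $j=i+d$ and $q\in\mathcal P_d$. The range of $Q$ is contained in $\mathcal Y_{i+d}$. If $v\in\mathcal Y_{i+d}$, then $v,Av,\dots,A^dv$ belong to $\mathcal Y_i$, so that $q(A)v=q(A_i)v$. Hence
\[
\delta_{d,j}=\|Qq(A)G\|_F\le\|q(A)Q\|\,\|G\|_F\le\|q(A_i)\|\,\|G\|_F .
\]
It remains to take for $q$ the scaled Chebyshev polynomial.
\end{proof}

So, for centered $G$, a delay of order $\sqrt{\kappa_i}\,\log(n/\rho)$ is accepted by the test. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$. Suppose that every vector in the span of the first $p$ eigenvectors makes an angle of at most $\pi/4$ with $A\K_i(A,C)$. Then the Rayleigh quotient is at least $\lambda_{p+1}/2$ on $\mathcal Y_i$, and $\kappa_i\le2\lambda_n/\lambda_{p+1}$. From that point on, the guaranteed delay does not depend on $\lambda_1,\dots,\lambda_p$, however small they are.

\section{Sharpness of the bounds}\label{s-sharp}

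The examples are based on the stagnation caused by one small eigenvalue.

\begin{lemma}\label{l-stag}
Let $A=\mathrm{diag}(\eta,\widehat A)$, and let $R_0$ have first row $g^T$ and remaining rows $\widehat R$. If $(\widehat R,\widehat A\widehat R,\dots,\widehat A^k\widehat R)$ has full column rank, then $\eta\,\Err_k\to gg^T$ when $\eta\to0$.
\end{lemma}

\begin{proof}
For $c_0\in\R^m$,
\[
\eta\,c_0^T\Err_kc_0=\min_{c_1,\dots,c_k\in\R^m}\ \Big(\sum_{i=0}^k\eta^ig^Tc_i\Big)^2+\eta\,\Big\|\sum_{i=0}^k\widehat A^i\widehat Rc_i\Big\|_{\widehat A^{-1}}^2 .
\]
The choice $c_1=\dots=c_k=0$ gives $(g^Tc_0)^2+O(\eta)$. By the rank assumption, the minimizers are therefore $O(\eta^{-1/2})$. At the minimum, the first term is then $(g^Tc_0)^2+O(\eta^{1/2})$.
\end{proof}

\begin{proposition}\label{p-sharp}
Let $m=s$, let $G$ be centered, and let $\rho<1/2$. Suppose that $c>0$ is such that, for every $A$, the inequality $\Err_{2d}\preceq c^2\delta_{d,d}^2\,\Err_d$ holds with probability at least $1-\rho$. Then $c\ge(2\rho)^{-1/s}/\sqrt s$.
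\end{proposition}

\begin{proof}
Let $\widehat A$ have $2d+1$ distinct eigenvalues in $[1,1+\alpha]$, each of multiplicity~$s$. Then Lemma~\ref{l-stag} applies almost surely for $k\le2d$. For $\eta<1$,
\[
\delta_{d,d}\le\|(I-A)G\|_F\le\|g\|+\alpha\|G\|_F .
\]
If $c(\|g\|+\alpha\|G\|_F)<1$, the inequality fails for all small $\eta$. Letting $\eta\to0$ and then $\alpha\to0$, we get $\Prob\{\|g\|<1/c\}\le\rho$. On the other hand, for $0<t\le1$, a change of scale gives
\[
\Prob\{\|g\|<t\sqrt s\}\ge t^s\,\Prob\{\|g\|<\sqrt s\}\ge t^s/2 .
\]
Hence $t=1/(c\sqrt s)$ is less than $1$ and satisfies $t^s\le2\rho$.
\end{proof}

So the constant of Theorem~\ref{t-main} is optimal up to the factor $18\cdot6^{1/s}(d+1)$. The same example with larger multiplicities shows that the residual norm cannot be replaced by the relative residual norm.

The condition $k\ge j$ cannot simply be dropped either. Take $d=j=s=1$, $X_0=0$, and
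\[
A=\mathrm{diag}(\beta^{-3},1,1),\qquad C=(1,\beta,0)^T,\qquad G=(g_1,g_2,g_3)^T ,
\]
with $0<\beta<1$. The choice $Y=G-g_1(1-\beta^3)C$ shows that $\delta_{1,1}\le\beta|g_1|$. The plane $\K_1$ has the normal vector $v=(\beta g_3,-g_3,g_2-\beta g_1)^T$. Therefore, when $\beta\to0$, the number $\varepsilon$ tends to zero, whereas
\[
\frac{(\Err_1)_{1,1}}{(\Err_0)_{1,1}}=\frac{(v^TA^{-1}C)^2}{(v^TA^{-1}v)(C^TA^{-1}C)}\longrightarrow\frac{g_3^2}{g_2^2+g_3^2}>0 .
\]

\section{The vector case}\label{s-vector}

Let $m=1$, and let $r_0=g$ be standard normal. We write $\delta_d=\delta_{d,d}=\psi(g)$. This is the minimal residual norm, and it is obtained in CG from $\delta_d^{-2}=\sum_{i=0}^d\|r_i\|^{-2}$.

We use the following result of A.~Greenbaum \cite{gr}; see also J.~Liesen and P.~Tich\'y \cite{lt}. If $M_d>0$, there are $d+1$ distinct eigenvalues $\nu_0,\dots,\nu_d$ of $A$ whose Lagrange polynomials $L_0,\dots,L_d$ satisfy
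\begin{equation}\label{eq-lagrange}
M_d^{-1}=\sum_{i=0}^d|L_i(0)| .
\end{equation}
We denote by $g_i$ the component of $g$ along a unit eigenvector for $\nu_i$.

\begin{theorem}\label{t-vector}
Let $\xi$ be a standard normal variable. For every $A$, $d$, and $\tau>0$,
\[
\Prob\{\delta_d<\tau M_d\}\le\Prob\{|\xi|<\tau\},
\]
with equality if $A$ has order $d+1$ and simple eigenvalues. In particular, $M_d\le\sqrt{2/\pi}\;\delta_d/\rho$ with probability at least $1-\rho$.
\end{theorem}

\begin{proof}
We may assume that $M_d>0$. Let $Z=\sum_iL_i(0)^2/g_i^2$. For $q\in\mathcal P_d$,
\[
1=\sum_iL_i(0)q(\nu_i)\le Z^{1/2}\,\|q(A)g\| .
\]
Hence $\delta_d\ge Z^{-1/2}$, with equality when $n=d+1$. The variable $\xi^{-2}$ has L\'evy's stable law, with $\Ex\exp(-t\xi^{-2})=\exp(-\sqrt{2t})$ for $t\ge0$. By independence and \eqref{eq-lagrange}, $\Ex\exp(-tZ)=\exp(-\sqrt{2t}/M_d)$. So $Z^{-1/2}$ has the law of $M_d|\xi|$.
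\end{proof}

By \eqref{eq-minimax}, we can therefore take $\varepsilon=\sqrt{2/\pi}\;\delta_d/\rho$, with no factor $d+1$. This value is valid for all $k\ge0$, and for every CG or BCG run with the same matrix. As soon as $\varepsilon<1$, it gives the finite bound $\Err_d\preceq\varepsilon^2(1-\varepsilon^2)^{-1}\Sigma_{0,d}$.

We finally ask whether another method could give a bound much earlier. The coefficients of the first $k$ iterations of CG are functions of the moments $g^TA^ig$, $i=0,\dots,2k$. Let $U$ be any Borel function of these moments, with values in $[0,\infty]$. We say that $U$ is \emph{reliable} if $\Prob\{\Err_k>U\}\le\rho$ for every positive definite matrix of any order.

\begin{theorem}\label{t-opt}
Let $U$ be reliable. If $A$ is a matrix for which $U$ is finite with probability at least $1/2$, then $M_{2k}\le400(2k+1)\rho^2$.
\end{theorem}

\begin{proof}
Assume that $M_{2k}>0$, and use \eqref{eq-lagrange} with $d=2k$. Consider the matrix $\mathrm{diag}(\eta,A)$ and the initial residual $(\xi,g^T)^T$, where $\xi$ is standard normal and independent of $g$. We denote the probabilities for this problem by $\Prob_\eta$. Since $\eta^l=\sum_iL_i(\eta)\nu_i^l$ for $l\le2k$, its moments are obtained from those for $A$ by replacing each $g_i^2$ by $g_i^2+\xi^2L_i(\eta)$.

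The density of $g_i^2$ is decreasing on $(0,\infty)$. So the total variation distance between $g_i^2$ and $g_i^2+a$ is $\Prob\{g_i^2\le|a|\}\le\sqrt{2|a|/\pi}$. For fixed $\xi$, the distance between the two laws of the moments is thus at most $|\xi|D_\eta$, where
\[
D_\eta=\sqrt{\frac2\pi}\sum_i|L_i(\eta)|^{1/2},\qquad D_0\le D\equiv\Big(\frac{2(2k+1)}{\pi M_{2k}}\Big)^{1/2}.
\]
Let $t=1/(4D)$. Since $M_{2k}\le1$, we have $t\le1$, and hence $\Prob\{|\xi|\le t\}\ge2t/3$. For every finite $T$,
\begin{eqnarray*}
\rho&\ge&\Prob_\eta\{U\le T,\ |\xi|\le t\}-\Prob_\eta\{\Err_k\le T\}\\
&\ge&\Prob\{|\xi|\le t\}\big(\Prob\{U\le T\}-tD_\eta\big)-\Prob_\eta\{\Err_k\le T\}.
\end{eqnarray*}
The matrix $A$ has at least $2k+1$ distinct eigenvalues, so Lemma~\ref{l-stag} shows that the last term tends to zero with $\eta$. Letting $\eta\to0$ and then $T\to\infty$, we get $\rho\ge(2t/3)(1/2-1/4)=1/(24D)$. Therefore, $M_{2k}\le(1152/\pi)(2k+1)\rho^2$.
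\end{proof}

In this situation $M_{2k}\le400n\rho^2$, because $M_{2k}=0$ when $2k+1>n$. Since $\delta_{2k}\le M_{2k}\|g\|$, our value of $\varepsilon$ at iteration $2k$ is at most $320n\rho\|g\|$. For $\rho\le10^{-3}n^{-3/2}$, it is less than $1$ unless $\|g\|>3\sqrt n$. For such $\rho$ and for every matrix, the residual test thus needs at most twice as many iterations as any reliable bound computed from the CG coefficients.

\section{Conclusion}

We have shown that the residual norm of a Gaussian right-hand side bounds the later decrease of the whole error matrix of BCG. This gives a rigorous choice of the delay, and it turns the block Gauss bound of \cite{mt25} into a two-sided bound that needs no information about the eigenvalues. There were two difficulties in the block case. The search space depends on the random columns, which we handled with an auxiliary random vector. The projector does not commute with $A$, which we handled with a sum of squares.

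The results have limitations. They assume exact arithmetic, and we have not tested them numerically. The guaranteed delay can be much longer than the delay that is actually sufficient, since the relative residual of the random systems must fall below $1/\sqrt n$ by a few digits. For $m>1$, we do not know whether the factor $d+1$ is necessary, and we have not proved an analogue of Theorem~\ref{t-opt}. The most important remaining question is whether \eqref{eq-intro} holds in finite precision arithmetic until the maximum attainable accuracy is reached.

\end{document}
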